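# Removing the retraction threshold from the continuous analogue of descent methods with monotone elliptic PDE constraints

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Parameters of a stationary PDE model can be estimated by integrating a coupled system in which a descent direction moves the parameters and a retraction term pulls the state towards the constraint. Boiger, Fiedler, Hasenauer and Kaltenbacher obtained local exponential stability when the retraction factor $\lambda$ exceeds a threshold. We show that, under their monotonicity assumptions and with operators that are Lipschitz on bounded sets, no threshold is needed. For every $\lambda>0$, the minimizer is locally exponentially stable in the energy norm, with a rate that is sharp in this class. If the assumptions hold globally and the descent direction obeys a growth condition, every trajectory converges. For least-squares problems that satisfy a range condition, we also drop the monotonicity of the descent direction, which admits ill-posed problems. Started near an exact solution with a sufficiently small constraint violation $\eta$, and stopped by a discrepancy principle, the system is order optimal for source exponents up to $1/2$. At noise level $\delta$, the infeasible start adds an error of order $(\delta\eta/\lambda)^{1/2}$, and this order is attained.

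## 1. Introduction

Fitting a partial differential equation (PDE) to data usually involves many solutions of a nonlinear state equation. Boiger et al. [1], extending a method for ordinary differential equations [2], avoid these solutions by evolving parameter and state together. Their main result [1, Theorem 5.1] asserts local exponential stability of a minimizer if the retraction factor satisfies

$$\lambda>\lambda^*=\frac{L_g^2}{4\gamma_g\gamma_c}+\frac{L_{S}K_g}{\gamma_c}.$$

Here $\gamma_c,\gamma_g$ are monotonicity constants of the PDE and the descent direction, $L_g,L_S$ are Lipschitz constants, and $K_g$ bounds the descent direction. The threshold is hard to evaluate, and large factors make the system stiff. The result is necessarily local, because a bounded direction cannot be uniformly monotone on the whole space. It also excludes ill-posed problems, for which $\gamma_g=0$.

For finite-dimensional states, more is known. The closest work is that of Picallo, Bolognani and Dörfler [3], who study the same coupling under the name sensitivity-conditioning. They observe that the sensitivity term cancels the parameter velocity from the equation for the constraint residual. They deduce local stability without time-scale separation, and global stability for Lipschitz contracting vector fields. Related dynamics for bilevel optimization appear in [4]. The cancellation is also our starting point. However, the state estimate in [3] involves the Lipschitz constant of the vector field on the state space, which is infinite for a differential operator on $L^2$. Moreover, the initial residual of a PDE need not lie in the space in which it contracts. In function spaces, Sirignano and Spiliopoulos [5] analyse a different flow, with a relaxed adjoint equation, by a multi-scale argument.

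For ill-posed problems, the Landweber iteration and the gradient flow with exact state solutions were analysed in [6,7]. Nguyen [8] proved convergence when the state is approximated by an inner iteration with its own stopping rule.

In this manuscript, we improve [1, Theorem 5.1] in three respects, assuming throughout that the operators are Lipschitz on bounded sets.

1. The threshold is replaced by $\lambda^*=0$, and the state is controlled in the energy space rather than the weaker pivot space. The decay rate is sharp (Theorem 5.1(i)).
2. Under global assumptions and a growth condition, convergence holds for all initial values and all $\lambda>0$ (Theorem 5.1(ii)).
3. For least-squares problems with a range condition, local convergence and regularization hold without $\gamma_g>0$, again for all $\lambda>0$ (Theorem 5.2).

The main tool is an energy-norm estimate for the distance to the constraint, in which the parameter velocity affects only a prefactor (Lemma 5.2).

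Sections 2–4 introduce the model, the estimation problem and the coupled system. Section 5 contains the results and their proofs. The assumptions are discussed in Section 6 and verified for two reaction–diffusion models in Section 7.

## 2. Mathematical model

Let $V\subseteq H\subseteq V^*$ be a Gelfand triple of real separable spaces, with duality pairing $\langle\cdot,\cdot\rangle$ and $\|v\|_H\le\kappa\|v\|_V$. The parameters belong to a real separable Hilbert space $\Theta$ of finite or infinite dimension. We write $x=(\theta,u)\in X:=\Theta\times V$ and consider the stationary model

$$C(\theta,u)=0\quad\text{in }V^*.$$

Its solution is denoted by $\varphi(\theta)$. In [1], the objects $u,C,\varphi$ carry an index $0$, which we reserve for initial values.

## 3. Parameter estimation problem

We minimize an objective $J(\theta,u)$ subject to $C(\theta,u)=0$ and denote a local minimizer by $x^*=(\theta^*,u^*)$. An important case is

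$$J(x)=\tfrac12\|B(x)-y^\delta\|_Z^2,\qquad \|y^\delta-y\|_Z\le\delta. \tag{1}$$

Here $B$ is an observation operator into a Hilbert space $Z$, $y$ denotes the exact data and $\delta$ is the noise level.

## 4. Continuous analogue of descent methods

Let $S=-C_u^{-1}C_\theta$ be the sensitivity, where subscripts denote partial derivatives. For a descent direction $g$, the system of [1] is

$$\theta'=g(x),\qquad u'=S(x)g(x)+\lambda C(x),\qquad x(0)=x_0=(\theta_0,u_0). \tag{2}$$

Primes denote derivatives in the artificial time $r$. For (1), the gradient direction is

$$g(x)=-T(x)^*\big(B(x)-y^\delta\big),\qquad T:=B_\theta+B_uS. \tag{3}$$

The operators are defined on a product of open balls

$$U=\{\|\theta-\theta^*\|<\varepsilon_\theta\}\times\{\|u-u^*\|_V<\varepsilon_u\},\qquad \varepsilon_\theta,\varepsilon_u\in(0,\infty].$$

A *solution* is a curve in $U$ that is continuous in $X$, continuously differentiable in $\Theta\times V^*$ and satisfies (2). We measure the initial constraint violation by

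$$\eta_\lambda:=\min\big\{\|C(x_0)\|_H,\ (1+\lambda^{-1})\|C(x_0)\|_{V^*}\big\},$$

where the first entry is infinite if $C(x_0)\notin H$.

## 5. Stability and convergence for every retraction factor

From now on, *Lipschitz on $U$* means Lipschitz continuous on bounded subsets of $U$. The letter $c$ denotes positive constants that may change from line to line.

**Assumption 5.1:**

(a) *$C:U\to V^*$ is Gâteaux differentiable and Lipschitz on $U$.*

(b) *There is $\gamma_c>0$ such that, for all $(\theta,u_1),(\theta,u_2)\in U$,*
$$\langle C(\theta,u_1)-C(\theta,u_2),u_1-u_2\rangle\le-\gamma_c\|u_1-u_2\|_V^2 .$$

(c) *For $\|\theta-\theta^*\|<\varepsilon_\theta$, the state equation has a solution with $(\theta,\varphi(\theta))\in U$, and $\varphi(\theta^*)=u^*$.*

(d) *$S:U\to\mathcal L(\Theta,V)$ is Lipschitz on $U$.*

**Assumption 5.2:** *The direction $g:U\to\Theta$ is Lipschitz on $U$, and there is $\gamma_g>0$ with*
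$$\big(g(\theta,\varphi(\theta)),\theta-\theta^*\big)\le-\gamma_g\|\theta-\theta^*\|^2\qquad\text{for }\|\theta-\theta^*\|<\varepsilon_\theta .$$

We record some consequences of Assumption 5.1. By (b), $\langle C_uv,v\rangle\le-\gamma_c\|v\|_V^2$. Hence $V$ has an equivalent Hilbert norm, and $C_u$ is invertible by the Lax–Milgram lemma. Set

$$w:=u-\varphi(\theta),\qquad \omega:=\gamma_c/\kappa^2 .$$

Then

$$\gamma_c\|w\|_V^2\le-\langle C(x),w\rangle,\qquad \gamma_c\|w\|_V\le\|C(x)\|_{V^*}\le c\|w\|_V, \tag{4}$$

where the last inequality holds on bounded sets. Indeed, the bound

$$\gamma_c\|\varphi(\theta_1)-\varphi(\theta_2)\|_V\le\|C(\theta_1,\varphi(\theta_2))-C(\theta_2,\varphi(\theta_2))\|_{V^*},$$

used first with $\theta_2=\theta^*$, shows that $\varphi$ is bounded and Lipschitz on bounded sets.

A locally Lipschitz, Gâteaux differentiable map obeys the chain rule along a curve wherever the curve is differentiable. Differentiating $C(\theta,\varphi(\theta))=0$ along a $C^1$ curve therefore gives

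$$(\varphi\circ\theta)'=S(\theta,\varphi(\theta))\theta'\quad\text{almost everywhere}. \tag{5}$$

### 5.1. Well-posedness and decay of the constraint residual

**Lemma 5.1:** *Let Assumption 5.1 hold, let $g$ be Lipschitz on $U$, and let $\lambda>0$ and $x_0\in U$. Then (2) has a unique maximal solution, defined on an interval $[0,r_{\max})$. It belongs to $H^1_{\rm loc}((0,r_{\max});X)$, and to $H^1_{\rm loc}([0,r_{\max});X)$ if $C(x_0)\in H$. If it stays in a closed, bounded, convex subset of $U$, then $r_{\max}=\infty$.*

**Proof:** In this proof, $\|\cdot\|$ is an equivalent Hilbert norm on $X$, $\|\cdot\|_*$ is its dual norm, and $|\cdot|$ is the norm of $\Theta\times H$.

*Step 1: extension.* Let $D\subset U$ be closed, bounded and convex, with $x_0\in D$. The right-hand side $f=(g,Sg+\lambda C):D\to X^*$ is Lipschitz. For $x_1,x_2\in D$,

$$\langle f(x_1)-f(x_2),x_1-x_2\rangle\le-\lambda\gamma_c\|u_1-u_2\|_V^2+c\|x_1-x_2\|\,|x_1-x_2| .$$

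By Young's inequality, there are $a,b>0$ with

$$\langle f(x_1)-f(x_2),x_1-x_2\rangle\le-a\|x_1-x_2\|^2+b|x_1-x_2|^2. \tag{6}$$

Thus $\mathcal G=b\,\mathrm{id}-f$ is Lipschitz and strongly monotone on $D$. Let $\mathcal J:X\to X^*$ be the Riesz map. As in Zarantonello's classical argument, $\Phi=\mathrm{id}-t\mathcal J^{-1}\mathcal G$ is a strict contraction from $D$ into $X$ for small $t>0$. With the metric projection $P_D$, the map $t^{-1}\mathcal J(\mathrm{id}-\Phi\circ P_D)$ is therefore a Lipschitz, strongly monotone extension of $\mathcal G$ to $X$. This extends $f$ to a globally Lipschitz map that satisfies (6) on $X$, with a new $a>0$.

A monotone, hemicontinuous, coercive evolution equation with linear growth has a unique solution in $L^2(X)\cap H^1(X^*)$ on each bounded interval [9, Theorem 30.A]. After the substitution $x=e^{br}\tilde x$, this applies to the extended equation $x'=f(x)$, $x(0)=x_0$.

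*Step 2: regularity for $r>0$.* We work on a bounded interval and allow $c$ to depend on it and on $x_0$. For $z=x-x_0$, (6) gives

$$\langle x',z\rangle+a\|z\|^2\le\langle f(x_0),z\rangle+b|z|^2. \tag{7}$$

By Gronwall's lemma, $|z(r)|^2+\int_0^r\|z\|^2\le cr$. Hence also $\int_0^r\|x'\|_*^2\le cr$. The difference quotient $v_h=(x(\cdot+h)-x)/h$ satisfies

$$\tfrac12(|v_h|^2)'+a\|v_h\|^2\le b|v_h|^2. \tag{8}$$

We multiply by $r^2$, use $|v_h|^2\le\|v_h\|\|v_h\|_*$ and Young's inequality, and integrate:

$$r^2|v_h(r)|^2+a\int_0^rs^2\|v_h\|^2\,ds\le c\int_0^r\|v_h\|_*^2\,ds\le c(r+h).$$

Letting $h\to0$ shows that $x\in H^1_{\rm loc}((0,\infty);X)$ and $|x'(r)|\le cr^{-1/2}$. In particular, (7) holds for every $r>0$.

*Step 3: behaviour at $r=0$.* Since $|x'||z|\le c$, inequality (7) bounds $\|z\|$. As $|z(r)|\to0$, it follows that $z(r)\rightharpoonup0$ in $X$, so $\langle f(x_0),z(r)\rangle\to0$. Integrating (7) now gives $|z(r)|^2=o(r)$. Hence $|x'||z|\to0$, and (7) yields $\|z(r)\|\to0$.

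If $C(x_0)\in H$, then $f(x_0)\in\Theta\times H$, and (7) gives $|v_h(0)|\le c$. In this case (8) bounds $v_h$ in $L^2(X)$ up to $r=0$.

*Step 4: return to (2).* Taking for $D$ a small ball around $x_0$ gives a local solution. Inequality (6) holds on every bounded subset of $U$, which gives uniqueness. A solution agrees with the extended solution as long as it stays in $D$. This proves the regularity claims, since every compact subset of $U$ lies in some admissible $D$. If a solution stays in $D$ and $r_{\max}<\infty$, it has a limit in $D$ at $r_{\max}$ and can be continued, a contradiction. ∎

**Lemma 5.2:** *In the setting of Lemma 5.1, let $R(r)=C(x(r))$.*

(i) *For $0<r_0\le r<r_{\max}$, we have $R(r_0)\in H$ and*
$$\|R(r)\|_H\le e^{-\lambda\omega(r-r_0)}\|R(r_0)\|_H .$$
*If $C(x_0)\in H$, then $r_0=0$ is allowed.*

(ii) *Let $D\subset U$ be bounded, with $\|g\|\le G$ on $D$. There is $M_1$, depending only on the model, $D$ and $G$, such that*
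$$\|w(r)\|_V\le M_1\eta_\lambda e^{-\lambda\omega r}$$
*as long as the solution has not left $D$. In particular, $M_1$ is independent of $\lambda$.*

**Proof:** (i) By Lemma 5.1, $R\in H^1_{\rm loc}(V^*)$ and $\lambda R=u'-S\theta'\in L^2_{\rm loc}(V)$. The chain rule gives the cancellation known from [3]:

$$R'=C_\theta\theta'+C_u(S\theta'+\lambda R)=\lambda C_uR .$$

By the integration by parts formula in Gelfand triples, $R$ is continuous in $H$ and

$$\tfrac12(\|R\|_H^2)'\le-\lambda\gamma_c\|R\|_V^2\le-\lambda\omega\|R\|_H^2. \tag{9}$$

This proves (i).

(ii) If $C(x_0)\in H$, then (i) and (4) give $\|w\|_V\le(\kappa/\gamma_c)\|C(x_0)\|_He^{-\lambda\omega r}$. It remains to treat the second entry of $\eta_\lambda$.

We use the time $s=\lambda r$ and put $\beta=1+G/\lambda$ and $w_0=w(0)$. The constants below do not depend on $\lambda$. By (5),

$$\frac{dw}{ds}=R+p,\qquad p=\lambda^{-1}\big(S(\theta,u)-S(\theta,\varphi(\theta))\big)g,\qquad\|p\|_V\le c\beta\|w\|_V .$$

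For $z=w-w_0$, (4) and Young's inequality give

$$\frac12\frac d{ds}\|z\|_H^2=\langle R,w\rangle-\langle R,w_0\rangle+(p,z)_H\le-\frac{\gamma_c}2\|w\|_V^2+c\|w_0\|_V^2+c\beta^2\|z\|_H^2 .$$

For $s\le s_1:=\beta^{-2}\le1$, Gronwall's lemma and (4) therefore yield

$$\|z(s)\|_H^2+\int_0^s\|R\|_{V^*}^2\le cs\|w_0\|_V^2. \tag{10}$$

For $0<s_0<s$, (9) and $\|R\|_H^2\le\|R\|_V\|R\|_{V^*}$ imply

$$\frac d{ds}\big[(s-s_0)^2\|R\|_H^2\big]\le2(s-s_0)\|R\|_V\|R\|_{V^*}-2\gamma_c(s-s_0)^2\|R\|_V^2\le\frac{\|R\|_{V^*}^2}{2\gamma_c}.$$

Integrating, using (10) and letting $s_0\to0$, we obtain

$$\|R(s)\|_H\le cs^{-1/2}\|w_0\|_V\qquad(0<s\le s_1). \tag{11}$$

The powers of $s$ in (10) and (11) cancel in the estimate

$$\gamma_c\|w\|_V^2\le\|R\|_H\|z\|_H+\|R\|_{V^*}\|w_0\|_V\le c\|w_0\|_V^2+c\|w\|_V\|w_0\|_V .$$

Thus $\|w\|_V\le c\|w_0\|_V$ for $s\le s_1$. For $s\ge s_1$, part (i), (4) and (11) give $\|w\|_V\le c\beta\|w_0\|_Ve^{-\omega(s-s_1)}$. The claim follows from $s_1\le1$, $\gamma_c\|w_0\|_V\le\|C(x_0)\|_{V^*}$ and $\beta\le\max\{1,G\}(1+\lambda^{-1})$. ∎

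### 5.2. Local and global exponential convergence

Define

$$E_\lambda(r)=\int_0^re^{-\gamma_g(r-s)}e^{-\lambda\omega s}\,ds .$$

This function is bounded by $1/\gamma_g$. It is $O(e^{-\min\{\gamma_g,\lambda\omega\}r})$ if $\lambda\omega\ne\gamma_g$, and it equals $re^{-\gamma_gr}$ otherwise.

**Theorem 5.1:** *Let Assumptions 5.1 and 5.2 hold.*

(i) *There are $\rho,M>0$, independent of $\lambda$, with the following property. For every $\lambda>0$ and every $x_0\in U$ with $\|\theta_0-\theta^*\|+\eta_\lambda\le\rho$, system (2) has a unique solution on $[0,\infty)$, and*

$$\begin{aligned}\|u(r)-\varphi(\theta(r))\|_V&\le M\eta_\lambda e^{-\lambda\omega r},\\ \|\theta(r)-\theta^*\|&\le e^{-\gamma_gr}\|\theta_0-\theta^*\|+M\eta_\lambda E_\lambda(r).\end{aligned} \tag{12}$$

*In particular, $x^*$ is locally exponentially stable in $\Theta\times V$ for every $\lambda>0$.*

(ii) *Suppose that $U=X$ and that for every $m>0$ there is $\ell_m$ with*

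$$\|g(\theta,u)-g(\theta,\varphi(\theta))\|\le\ell_m(1+\|\theta-\theta^*\|)\|w\|_V\quad\text{whenever }\|w\|_V\le m. \tag{13}$$

*Then for every $\lambda>0$ and every $x_0\in X$, the solution exists on $[0,\infty)$ and satisfies (12), with $M$ depending on $x_0$ and $\lambda$.*

**Proof:** (i) Fix a closed ball $D\subset U$ around $x^*$. By (4), $\|x_0-x^*\|_X\le c\rho$, so $x_0$ is an interior point of $D$ for small $\rho$. While the solution is in $D$, Lemma 5.2(ii) gives the first estimate in (12). For $e=\theta-\theta^*$, Assumption 5.2 gives

$$\tfrac12(\|e\|^2)'\le-\gamma_g\|e\|^2+\|g(\theta,u)-g(\theta,\varphi(\theta))\|\,\|e\|. \tag{14}$$

The last term is at most $c\|w\|_V\|e\|$, and integration yields the second estimate. Consequently,

$$\|x-x^*\|_X\le c(\|e\|+\|w\|_V)\le c\rho,$$

with $c$ independent of $\lambda$. For small $\rho$, the solution never reaches the boundary of $D$, and it is global by Lemma 5.1. Exponential stability follows because $\eta_\lambda\le c(1+\lambda^{-1})\|x_0-x^*\|_X$ on $D$.

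(ii) Choose $r_0\in(0,r_{\max})$. Continuity on $[0,r_0]$, Lemma 5.2(i) and (4) give a constant $m$ with $\|w(r)\|_V\le me^{-\lambda\omega r}$ on $[0,r_{\max})$. By (13) and (14),

$$1+\|e(r)\|\le(1+\|e(0)\|)\exp\big(\ell_mm/(\lambda\omega)\big).$$

Hence the solution stays in a closed ball of $X$ and is global. The estimates from (i) apply with this ball as $D$. ∎

**Remark 5.1 (Sharpness):** Take $\Theta=V=H=\mathbb R$, $C=-\gamma_cu$ and $J=\frac12\gamma_g\theta^2-\theta u$. The gradient direction is $g=-\gamma_g\theta+u$, and

$$u(r)=u_0e^{-\lambda\omega r},\qquad\theta(r)=\theta_0e^{-\gamma_gr}+u_0E_\lambda(r).$$

Thus the time dependence in (12) cannot be improved under our assumptions.

**Remark 5.2 (Choice of $\lambda$):** Every $\lambda>\gamma_g/\omega$ gives the full rate $\gamma_g$. For $L_g>0$, the estimate in [1, Remark 5.1] approaches its best rate only as $\lambda\to\infty$. Also, the initial values with $\|\theta_0-\theta^*\|+\|C(x_0)\|_H\le\rho$ are attracted for all $\lambda>0$ simultaneously.

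**Remark 5.3 (Parabolic constraints):** The system in [1, Theorem 5.2] is (2) with another direction $\tilde g$. Its threshold therefore disappears as well whenever Assumption 5.1 holds and $\tilde g$ satisfies Assumption 5.2.

### 5.3. Ill-posed least-squares problems

We now consider (1) with the direction (3). We replace Assumption 5.2 by a range condition of the type introduced in [6], imposed also off the constraint manifold.

**Assumption 5.3:** *$B:U\to Z$ is Gâteaux differentiable and Lipschitz on $U$, and $B(x^*)=y$. Moreover, $T(x)=N(x)T(x^*)$, where $N:U\to\mathcal L(Z)$ is Lipschitz on $U$ and $N(x^*)=I$.*

The operator $T(x^*)$ may be compact and may have a kernel. Let $\Pi$ be the orthogonal projection onto this kernel, and put

$$\theta^\dagger=\theta^*+\Pi(\theta_0-\theta^*),\qquad x^\dagger=(\theta^\dagger,\varphi(\theta^\dagger)),\qquad K=T(x^\dagger).$$

By (5), the forward map $F(\theta)=B(\theta,\varphi(\theta))$ satisfies

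$$F(\theta)-F(\tilde\theta)=\int_0^1T\big(\vartheta_t,\varphi(\vartheta_t)\big)(\theta-\tilde\theta)\,dt,\qquad\vartheta_t=\tilde\theta+t(\theta-\tilde\theta). \tag{15}$$

Hence $F(\theta^\dagger)=y$. For $\delta>0$ and a fixed $\tau>1$, we stop at

$$r_\delta=\inf\big\{r\ge0:\ \|B(x(r))-y^\delta\|_Z+\|C(x(r))\|_{V^*}\le\tau\delta\big\}.$$

This rule requires no solution of the nonlinear state equation.

**Theorem 5.2:** *Let Assumptions 5.1 and 5.3 hold, let $g$ be given by (3), and let $\tau>1$. There are $\rho,M>0$, independent of $\lambda,\delta,y^\delta$ and $x_0$, such that the following holds for every $\lambda>0$ and every $x_0\in U$ with*

$$\|\theta_0-\theta^*\|+(1+\lambda^{-1/2})\eta_\lambda\le\rho .$$

(i) *If $\delta=0$, the solution is global and converges to $x^\dagger$ in $X$. For $r>0$,*

$$\|x(r)-x^\dagger\|_X\le M\inf_{v\in Z}\Big\{\|\theta_0-\theta^\dagger-K^*v\|+\frac{\|v\|+\eta_\lambda/\lambda}{\sqrt r}\Big\}+M\eta_\lambda e^{-\lambda\omega r}.$$

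(ii) *If $0<\delta\le1$, the solution exists up to the finite time $r_\delta$, and*

$$\|x(r_\delta)-x^\dagger\|_X\le M\inf_{v\in Z}\Big\{\|\theta_0-\theta^\dagger-K^*v\|+\sqrt{\delta\,(\|v\|+\eta_\lambda/\lambda)}\Big\}+M\delta. \tag{16}$$

*For fixed $x_0$ and $\lambda$, this bound tends to zero as $\delta\to0$. If $\theta_0-\theta^\dagger=(K^*K)^\nu\xi$ with $0<\nu\le\frac12$, then*

$$\|x(r_\delta)-x^\dagger\|_X\le M\Big(2\|\xi\|^{\frac1{2\nu+1}}\delta^{\frac{2\nu}{2\nu+1}}+\sqrt{\delta\eta_\lambda/\lambda}+\delta\Big). \tag{17}$$

The proof combines Lemma 5.2 with several known ideas. These are the error monotonicity of [6,7], approximate source conditions [10], the tracking of a source element along the iteration as in [11], and a length estimate of Łojasiewicz type.

**Proof:** Fix a closed ball $D\subset U$ around $x^*$. The direction (3) is Lipschitz and bounded on $D$, uniformly for $\delta\le1$. By Lemma 5.2(ii), while the solution is in $D$,

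$$\|w(r)\|_V\le\varepsilon(r):=M_1\eta_\lambda e^{-\sigma r},\qquad\sigma=\lambda\omega .$$

Let $D_1\subseteq D$ be a concentric closed ball of radius $\rho_1$. We choose $\rho_1$ first and then $\rho$, so small that $x_0$ and $x^\dagger$ are interior points of $D_1$. The constants $c$ may depend on $D$ and $\tau$, but not on $\rho_1,\rho,\lambda,\delta$ or $v$. For $\delta=0$, we set $r_\delta=\infty$.

For small $\rho$, we have $\|N(x^\dagger)-I\|\le\frac12$. Hence $\ker K=\ker T(x^*)$, and

$$T(x)=N^\dagger(x)K,\qquad N^\dagger(x):=N(x)N(x^\dagger)^{-1},\qquad\|N^\dagger(x)-I\|\le c\|x-x^\dagger\|_X .$$

Write $e=\theta-\theta^\dagger$, $b=B(x)-y^\delta$, $q=\|b\|$ and $k=\|Ke\|$. From (15),

$$\|b-Ke\|\le\delta+c\|w\|_V+c\|e\|k. \tag{18}$$

For small $\rho_1$, it follows that on $D_1$

$$k\le2(q+\delta+c\|w\|_V),\qquad q\le2k+\delta+c\|w\|_V. \tag{19}$$

*Step 1: a Lyapunov function.* Consider times before stopping at which the solution has not left $D_1$. There $\tau\delta\le q+c\varepsilon$ by (4). Thus $k\le c(q+\varepsilon)$ and

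$$\|T(x)e-b\|\le\delta+c\varepsilon+c\rho_1k\le(\tau^{-1}+c\rho_1)q+c\varepsilon .$$

Fix $\rho_1$ so that the last coefficient of $q$ is at most $(1+\tau^{-1})/2$. Young's inequality then gives constants $c_1,c_2>0$ with

$$(\|e\|^2)'=-2q^2-2(T(x)e-b,b)\le-(1-\tau^{-1})q^2+cq\varepsilon\le-c_1k^2+c_2\varepsilon^2 .$$

Define

$$\mathcal V=\|e\|^2+\frac{c_1+c_2}{2\sigma}\varepsilon^2,\qquad Q=(k^2+\varepsilon^2)^{1/2}.$$

Then

$$\mathcal V'\le-c_1Q^2,\qquad\mathcal V(0)\le c\rho^2. \tag{20}$$

Since also $\varepsilon\le c\rho$, we get $\|x-x^*\|_X\le c\rho$. For small $\rho$, the solution therefore stays in $D_1$ until it is stopped, and by Lemma 5.1 it cannot cease to exist earlier. Before stopping, (19) gives $(\tau-1)\delta\le cQ$. Hence (20) forces $r_\delta<\infty$ if $\delta>0$.

*Step 2: an approximate source representation.* The error satisfies

$$e'=-K^*Ke-K^*h,\qquad h=N^\dagger(x)^*(b-Ke)+(N^\dagger(x)^*-I)Ke .$$

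By (18), $\|x-x^\dagger\|_X\le c(\|e\|+\varepsilon)$ and the boundedness of $k$,

$$\|h\|\le c(\delta+\varepsilon+\|e\|k). \tag{21}$$

Fix $v\in Z$. By continuity of the claimed bounds in $v$, we may assume $v\ne0$. Put

$$\mu=\|e(0)-K^*v\|,\qquad m=\|v\|+\varepsilon(0)/\sigma,\qquad\zeta(r)=m+\int_0^r\|h\|\,ds .$$

Variation of constants gives

$$e(r)=\exp(-rK^*K)\big(e(0)-K^*v\big)+K^*\Big[\exp(-rKK^*)v-\int_0^r\exp\big(-(r-s)KK^*\big)h(s)\,ds\Big].$$

We take the inner product with $e(r)$ and use that the exponentials are contractions. Since $\varepsilon^2/\sigma\le m\varepsilon$, we obtain

$$\|e\|^2\le\mu\|e\|+\zeta k,\qquad\mathcal V\le\mu\sqrt{\mathcal V}+c\zeta Q. \tag{22}$$

*Step 3: the source element stays bounded.* Let $r_1\le r_\delta$ be finite with $\delta r_1\le m$, and suppose that $\mathcal V(r_1)>4\mu^2$. As $\mathcal V$ is non-increasing, (22) gives $\mathcal V\le c\zeta(r_1)Q$ on $[0,r_1]$. With (20), this implies

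$$\|e\|k\le\sqrt{\mathcal V}\,Q\le c\zeta(r_1)\frac{Q^2}{\sqrt{\mathcal V}}\le-c\zeta(r_1)\big(\sqrt{\mathcal V}\big)'\quad\text{on }[0,r_1).$$

Integrating (21), we find $\zeta(r_1)\le cm+c\rho\,\zeta(r_1)$. For small $\rho$, chosen independently of $v$, the last term can be absorbed. Then $\mathcal V\le cmQ$, and so $\mathcal V'\le-\mathcal V^2/(cm^2)$. We conclude that

$$\zeta(r_1)\le cm,\qquad r_1\mathcal V(r_1)\le cm^2. \tag{23}$$

*Step 4: error bounds.* If $\delta=0$, every $r_1$ satisfies $\delta r_1\le m$. Hence $\mathcal V(r)\le4\mu^2+cm^2/r$, which gives the estimate in (i).

If $\delta>0$, take $r_1=\min\{r_\delta,m/\delta\}$. At $r_\delta$, the stopping rule, (4) and (19) give $\|w\|_V+k\le c\delta$. There are three cases.

1. If $\mathcal V(r_1)\le4\mu^2$, then $\|e(r_\delta)\|\le2\mu$.
2. If $\mathcal V(r_1)>4\mu^2$ and $r_1=m/\delta$, then $\|e(r_\delta)\|^2\le\mathcal V(r_1)\le cm\delta$ by (23).
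3. If $\mathcal V(r_1)>4\mu^2$ and $r_1=r_\delta$, then $\|e(r_\delta)\|^2\le\mu\|e(r_\delta)\|+cm\delta$ by (22) and (23).

In each case $\|x(r_\delta)-x^\dagger\|_X\le c(\mu+\sqrt{m\delta}+\delta)$, which is (16).

Both convergence statements follow from $e(0)\in(\ker K)^\perp=\overline{\operatorname{ran}K^*}$. Under the source condition, spectral truncation of $K^*K$ at $\alpha>0$ provides $v$ with $\mu\le\alpha^\nu\|\xi\|$ and $\|v\|\le\alpha^{\nu-1/2}\|\xi\|$. Choosing $\alpha=(\delta/\|\xi\|)^{2/(2\nu+1)}$, or $v=0$ if $\xi=0$, proves (17). ∎

**Remark 5.4 (Sharpness):** The first term in (17) has the optimal order for linear problems [12]. The second term cannot be improved uniformly over the initial states. To see this, take $\Theta=V=H=Z=\ell^2$ and

$$K=\operatorname{diag}(2^{-j})_{j\ge0},\qquad C=K\theta-u,\qquad B=u,\qquad\theta_0=\theta^*=0,\qquad y^\delta=y=0 .$$

Fix $\lambda$ and a small $\eta>0$. For small $\delta$, choose $j$ such that $a=2^{-j}$ satisfies $\delta\lambda/(4\eta)<a^2\le\delta\lambda/\eta$. Let $u_0$ be $\eta$ times the $j$th unit vector, so that $\eta_\lambda=\eta$. In this coordinate,

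$$w=\eta e^{-\lambda r},\qquad\theta=-a\eta\int_0^re^{-a^2(r-s)}e^{-\lambda s}\,ds,\qquad|a\theta|\le\delta .$$

The stopping rule reads $|a\theta+w|+|w|\le\tau\delta$, so $(\tau-1)\delta/2\le\eta e^{-\lambda r_\delta}\le\tau\delta$. Thus $\lambda r_\delta\to\infty$ and $a^2r_\delta\to0$ as $\delta\to0$, and

$$\|\theta(r_\delta)-\theta^\dagger\|=(1+o(1))\,a\eta/\lambda\ge\big(\tfrac12+o(1)\big)\sqrt{\delta\eta/\lambda}.$$

## 6. Discussion of the assumptions

**Remark 6.1 (Comparison with [1]):** Assumption 5.1(b) is [1, Assumption 5.3]. The inequality in Assumption 5.2 follows from [1, Assumptions 5.1 and 5.5].

Given (a), (b) and $C(x^*)=0$, Assumption 5.1(c) can be arranged by reducing $\varepsilon_\theta$. Indeed, let $\mathcal J$ be the Riesz map of an equivalent Hilbert norm on $V$. For small $t>0$ and $\theta$ near $\theta^*$, the map $u\mapsto u+t\mathcal J^{-1}C(\theta,u)$ is a contraction of a small closed ball around $u^*$ into itself.

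Beyond the hypotheses listed in [1], we require Lipschitz continuity of $C$ and Lipschitz dependence of $S$ and $g$ on $\theta$. For the gradient direction, these hold near $x^*$ if $C$ and $J$ have locally Lipschitz derivatives. Some such condition is needed for (2) to determine a trajectory. For instance, $C=-u$ and

$$g(\theta)=-\theta+(|\theta_2|/\|\theta\|)^{1/2}(-\theta_2,\theta_1),\qquad\theta\in\mathbb R^2,\quad g(0)=0,$$

satisfy [1, Assumptions 5.1–5.6]. Yet the polar angle obeys $\psi'=|\sin\psi|^{1/2}$, which has several solutions starting from $\psi=0$.

**Remark 6.2 (The role of the norm):** The Lyapunov function in [1] measures the state in $H$, whereas the hypotheses are imposed on a ball in $V$. Its decay alone does not keep a trajectory in that ball. Lemma 5.2(ii) supplies this control.

For the local results, monotonicity of $C$ can be relaxed by the classical Lyapunov change of inner product. This matters for reaction–diffusion systems, whose stable steady states need not be monotone.

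**Proposition 6.1:** *Let $C$ have a Lipschitz Fréchet derivative near $x^*$, with $C(x^*)=0$. Suppose that $A=-C_u(x^*)$ satisfies $\langle Av,v\rangle\ge a\|v\|_V^2-b\|v\|_H^2$ for some $a,b>0$, and that the semigroup $e^{-tA}$ is exponentially stable on $H$. Then Assumption 5.1 holds near $x^*$ for an equivalent inner product on $H$. Hence Theorems 5.1(i) and 5.2 apply, with some $\omega>0$, under their remaining assumptions.*

**Proof:** The adjoint semigroup is generated by the adjoint form. It therefore maps $H$ into $V$ with norm at most $ct^{-1/2}e^{-\alpha t}$ for some $\alpha>0$. Hence

$$P_0=\int_0^\infty(e^{-tA})^*e^{-tA}\,dt\in\mathcal L(H,V).$$

The operator $P=I+2bP_0$ is self-adjoint on $H$, with $P\ge I$. It is also an isomorphism of $V$, since $P^{-1}=I-2bP_0P^{-1}$. For $v$ in the domain of $A$ in $H$, we have $(Av,P_0v)_H=\frac12\|v\|_H^2$. By density, $\langle Av,Pv\rangle\ge a\|v\|_V^2$ on $V$.

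Equip $H$ with $(\cdot,P\,\cdot)_H$. This changes the pairing to $\langle\cdot,P\,\cdot\rangle$ and leaves (2) unchanged. By continuity of $C_u$, Assumption 5.1(b) holds near $x^*$ with $\gamma_c=a/2$. The other parts follow from the implicit function theorem and the Lipschitz continuity of the derivative. ∎

For sufficiently smooth operators and fixed $\lambda$, local stability alone could also be obtained from the triangular linearization in [3] and the principle of linearized stability [13, Section 9.1]. That argument does not by itself give constants uniform in $\lambda$, global convergence or Theorem 5.2.

## 7. Application

Let $\Omega\subset\mathbb R^n$, $n\le3$, be a bounded smooth domain. Both models carry no-flux boundary conditions.

### 7.1. Source estimation with a cubic reaction

Let $V=H^1(\Omega)$, $H=L^2(\Omega)$ and $\Theta=\mathbb R^{n_\theta}$. For $f_i,y\in L^2(\Omega)$ and $\alpha\ge1$, consider

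$$C=\Delta u-u-u^3+\sum_i\theta_if_i,\qquad J=\tfrac12\|u-y\|_{L^2}^2+\tfrac\alpha2\|\theta\|^2 .$$

Assumption 5.1 holds on $U=X$ with $\gamma_c=\kappa=1$. The map $\varphi$ is globally Lipschitz. The sensitivity depends only on $u$, is uniformly bounded, and by the resolvent identity satisfies

$$\|S(u)-S(\tilde u)\|\le c\|u+\tilde u\|_{L^4}\|u-\tilde u\|_V. \tag{24}$$

The gradient direction is $g=-\alpha\theta-S(u)^*(u-y)$, with the adjoint taken in $L^2$. Hence

$$\|g(\theta,u)-g(\theta,\varphi(\theta))\|\le c\|w\|_V+c\big(\|\varphi(\theta)\|_{L^4}+\|w\|_V\big)\big(1+\|\varphi(\theta)\|_{L^4}\big)\|w\|_V .$$

Testing the state equation with $\varphi(\theta)$ gives $\|\varphi(\theta)\|_{L^4}^2\le c\|\theta\|$. This proves (13).

A global minimizer satisfies $\alpha\|\theta^*\|^2\le\|y\|_{L^2}^2$, so $u^*$ is bounded independently of $\alpha$. By (24) and the boundedness of $S$, we have $\|S(\varphi(\theta))-S(u^*)\|\le c\|\theta-\theta^*\|$. Since $g(x^*)=0$, Assumption 5.2 holds for large $\alpha$ with $\gamma_g=\alpha-c$, where $c$ is independent of $\alpha$. For such $\alpha$, Theorem 5.1(ii) gives convergence from every initial value and for every $\lambda>0$, although $C$ is not globally Lipschitz.

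### 7.2. A spatially varying degradation rate

We consider a variant of the gradient formation model of [1] with an unknown degradation rate $\theta\in\Theta=L^2(\Omega)$:

$$C=\Delta u-\theta u+f,\qquad B=u\in Z=L^2(\Omega).$$

Assume that $f\in L^2$, that $\theta^*\in L^\infty$, and that $\theta^*$ and $y=u^*$ are bounded below by positive constants. Put $A_\theta=-\Delta+\theta$ and $A=A_{\theta^*}$. We choose

$$V=\{v\in H^2(\Omega):\partial_\nu v=0\},\qquad\|v\|_V=\|Av\|_{L^2},$$

and $H=H^1(\Omega)$ with the energy inner product of $A$. Then $V^*\cong L^2$ with pairing $\langle z,v\rangle=(z,Av)_{L^2}$, and $\|v\|_{L^\infty}\le c_\infty\|v\|_V$. For $\|\theta-\theta^*\|<\varepsilon_\theta:=1/(2c_\infty)$,

$$(A_\theta v,Av)_{L^2}\ge\tfrac12\|v\|_V^2 .$$

Assumption 5.1 follows, with $\varepsilon_u=\infty$ and $S(x)h=-A_\theta^{-1}(hu)$. The space $V$ is a Banach algebra and contains $1/u^*$. Therefore

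$$T(x)^*z=-uA_\theta^{-1}z=T(x^*)^*N(x)^*z,\qquad N(x)^*z:=A\Big(\frac u{u^*}A_\theta^{-1}z\Big).$$

The map $N$ is Lipschitz on $U$ and $N(x^*)=I$, so Assumption 5.3 holds.

Since $T(x^*)$ is compact and $\Theta$ is infinite dimensional, Assumption 5.2 fails for exact data for every $\gamma_g>0$. The analysis of [1] thus provides no admissible retraction factor, whereas Theorem 5.2 applies for every $\lambda>0$. As $T(x^*)$ is injective, the limit is $\theta^\dagger=\theta^*$.

## 8. Conclusion and outlook

Under the monotonicity assumptions of [1] and Lipschitz continuity on bounded sets, the continuous analogue needs no lower bound on the retraction factor. The factor affects the decay rate only through $\min\{\gamma_g,\lambda\omega\}$. With global assumptions and the growth condition (13), convergence is global. For ill-posed least-squares problems with the range condition, a small infeasible start contributes the error $(\delta\eta_\lambda/\lambda)^{1/2}$, which preserves the optimal order for $\nu\le1/2$.

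The ill-posed result is local, and all results concern the flow with exact sensitivities. Inexact sensitivities, time discretization, and a flow that also carries the parabolic state as an unknown are not treated here.
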